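# Planning with Too Few Particles: Sharp Regret Guarantees for Particle Belief Approximation of POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Online solvers for partially observable Markov decision processes (POMDPs) often plan well with a few hundred weighted particles. Their general guarantees, however, require a particle count exponential in the information carried by the observations. We determine what can be guaranteed below this threshold. Consider any POMDP with discount $\gamma$, finitely many actions, rewards in $[0,1]$ and an observation density. We show that planning with $C$ particles, occasionally redrawn from the current belief, has cumulative regret with leading term

$$\frac{\gamma}{1-\gamma}\cdot\frac{I}{\log C},$$

where $I$ is the total information that the agent gathers. The remaining terms do not depend on the states, the observations or the dynamics. No bound on importance weights, mixing condition or exploration bonus is needed. We also prove that no planner that accesses its belief through $C$ samples per step can improve the leading term, including its constant. If the planner resamples, a finite-state dynamic component of the hidden state contributes nothing to $I$. Finally, the usual practice of drawing equally weighted particles at each of $T$ steps gives regret of order $\sqrt{TI}$, and more particles do not improve this in the worst case. Heavy-tailed initial weights recover the factor $1/\log C$.

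## 1. Introduction

Many online POMDP solvers search a tree whose nodes hold weighted particles (Sunberg & Kochenderfer, 2018; Garg et al., 2019). Lim et al. (2023) gave these methods a general foundation. They showed that the optimal values of a POMDP are close to those of a particle belief MDP (PB-MDP), so that any sampling-based MDP solver can be used for planning.

Their guarantee needs at least on the order of $(d_\infty^{\max})^2$ particles, where $d_\infty^{\max}$ bounds the importance weights of whole state trajectories. If the sensors can reveal 100 bits of a hidden map, then $d_\infty^{\max}\ge 2^{100}$. With unbounded likelihood ratios it is infinite. Yet their Sparse-PFT algorithm performs well with between 23 and 444 particles. A sharper approximation theorem cannot remove the exponential requirement: as we show, the value is not determined by substantially fewer than $d_\infty^{\max}$ samples. We therefore ask a different question. *What does a particle planner achieve when it has far too few particles to approximate the POMDP?*

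The answer rests on two facts. First, a particle planner errs on the side of optimism, for every particle count. Second, its plan can fall substantially short of its promised value only if executing the plan reveals about $\log C$ nats of information. Each failure of the planner is therefore paid for with information, and information adds up over time.

Let $H=1/(1-\gamma)$, and let $I_T$ be the expected information gathered in $T$ steps. For every $C$ and every $M>e$, our main theorem bounds the regret of exact planning in the PB-MDP by

$$\mathrm{Reg}_T\le\frac{\gamma H\,I_T}{\log M-1}+(T+H)\sqrt{\frac{2MH\log|A|}{C}}+H.$$

The algorithm does not use $M$. Taking $M$ constant shows that $O(H\log|A|/\epsilon^2)$ particles give regret $\epsilon$ per step, plus a total of $O(H(1+I_T))$. Since $I_T\le\log d_\infty^{\max}$, a particle count polynomial in $d_\infty^{\max}$ is replaced by a regret logarithmic in it. Taking $M=C^{1-o(1)}$ gives the first row of the following table.

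| Planner | Leading term of the regret | Result |
|---|---|---|
| Redraw with probability $1-\gamma$ per step | $\gamma HI_T/\log C$ | Theorem 2 |
| Redraw every step, equal weights | $\gamma H\sqrt{2TI_T}$ | Theorems 3 and 5 |
| Redraw every step, harmonic weights | $\gamma H(I_T+\sqrt{2TI_T})/\log C$ | Theorem 3 |
| The same, with noiseless sensors | $\gamma HI_T/\log C$ | Theorem 3 |
| Lower bound for all sample-based planners | $\gamma HI_T/\log C$ | Theorem 4 |

Like the closed-loop theorem of Lim et al. (2023), these results assume an exact belief updater outside the planner. It is used only along the history that really occurs, and never inside the search tree.

Section 2 gives background, and Section 3 shows that the PB-MDP is optimistic. Section 4 analyzes a single plan. Section 5 derives the closed-loop guarantees, and Section 6 gives the lower bounds. Longer proofs are in the appendices.

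## 2. Background and Related Work

### 2.1 POMDPs and Regret

We consider a POMDP $(S,A,O,\mathcal T,\mathcal Z,R,\gamma)$ with initial belief $b_0$. Throughout, $S$ and $O$ are standard Borel spaces, $2\le|A|<\infty$, $0\le R\le1$ and $0<\gamma<1$. The observation model $\mathcal Z(o\mid a,s')$ is a measurable density with respect to a fixed $\sigma$-finite measure, written $do$. Logarithms are natural.

The history is $h_t=(a_0,o_1,\dots,a_{t-1},o_t)$, and $b_t$ is the law of $s_t$ given $h_t$. A policy may use private randomness, which does not affect $b_t$. Let $V^*$ and $Q^*$ be the optimal value functions, and let

$$\Delta(b,a)=V^*(b)-Q^*(b,a)\in[0,H].$$

Telescoping Bellman's equation gives, for every policy $\pi$,

$$V^*(b_0)-V^\pi(b_0)=\sum_{t\ge0}\gamma^t\,\mathbb E\,\Delta(b_t,a_t).\tag{1}$$

We measure closed-loop performance by the undiscounted sum

$$\mathrm{Reg}_T=\mathbb E\sum_{t<T}\Delta(b_t,a_t).$$

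Each decision is charged its full long-run cost relative to the optimal POMDP action. The same telescoping shows that $\mathrm{Reg}_T$ is within $H$ of $\mathbb E\sum_{t<T}[(1-\gamma)V^*(b_t)-R(s_t,a_t)]$, the regret studied for discounted MDPs by Liu and Su (2020).

### 2.2 Importance Weights and Information

Let $b^a$ be the law of the next state after action $a$ from belief $b$. Let $p(o\mid b,a)$ be the density of the next observation, and let $bao$ be the updated belief. The information gain is

$$\iota(b,a)=\mathbb E_o\,\mathrm{KL}(bao\,\|\,b^a),\qquad I_T=\mathbb E\sum_{t<T}\iota(b_t,a_t).$$

Define

$$p(h_t)=\prod_{j=1}^tp(o_j\mid b_{j-1},a_{j-1}),\qquad \ell_j(s)=\frac{\mathcal Z(o_j\mid a_{j-1},s)}{p(o_j\mid b_{j-1},a_{j-1})},\qquad L_t=\prod_{j=1}^t\ell_j(s_j).$$

For a fixed history, the *prior path law* is the law of $s_{0:t}$ obtained by applying its actions and ignoring its observations. The posterior path law has density $L_t$ with respect to the prior path law.

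The constant $d_\infty^{\max}$ of Lim et al. (2023) is a uniform upper bound on $L_t$. In contrast, $I_t=\mathbb E\log L_t$, with $L_t$ evaluated on the true trajectory. Hence $I_T\le\log d_\infty^{\max}$ whenever their bound holds to depth $T$. For deterministic transitions, $I_T$ is the mutual information $I(s_0;h_T)$, which is at most the entropy of $b_0$ for every $T$.

### 2.3 Theoretical Analysis of Particle-based POMDP Algorithms

The analyses of Lim et al. (2020, 2023) require bounded trajectory weights, and recent extensions retain this condition (Liang et al., 2026; Pariente & Indelman, 2026). The particle bound of Du et al. (2021) for linear systems contains the inverse likelihood of the observation sequence. Tan and Xu (2026) bound the regret of a particle-based learner under a Doeblin condition and two-sided bounds on the observation density.

These works proceed by showing that particle estimates are accurate. For importance sampling, accuracy generally requires a sample size exponential in a KL divergence (Chatterjee & Diaconis, 2018). To our knowledge, no earlier general guarantee covers PB-MDP planning below that threshold.

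### 2.4 Optimism and Posterior Sampling

The principle that an optimistic agent either performs well or learns goes back at least to Kearns and Singh (2002). Kolter and Ng (2009) used it to compete with the Bayes-optimal policy under Dirichlet priors. Chen et al. (2016) extended their approach to POMDPs with static or deterministic hidden variables. These two results are the closest to ours in the type of guarantee. Both add a reward bonus, and their bounds sum over the observable state-action pairs.

Posterior sampling plans on one sampled model (Strens, 2000; Osband et al., 2013) or on an optimistic merger of several (Asmuth et al., 2009). Wang et al. (2012) solve the POMDP defined by one sample of hypotheses from the prior. We take the idea of charging regret to information from Russo and Van Roy (2016), and that of redrawing at geometric times from Xu et al. (2022). What is new here is that particle planning pays a universal price per nat, in every POMDP, and that this price is optimal.

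## 3. Particle Belief MDPs

A particle belief is a list $\bar b=\{(s_i,w_i)\}_{i=1}^C$ with $w_i\ge0$ and total weight $W=\sum_iw_i$. Weights are never normalized. The operation $\mathrm{Update}(\bar b,a,o)$ has three steps.

1. *Only in the version with resampling, and if $W>0$:* replace the particles by $C$ independent draws from $\sum_iw_i\delta_{s_i}/W$, each with weight $W/C$.
2. Draw $s_i'\sim\mathcal T(\cdot\mid s_i,a)$ independently.
3. Return $\{(s_i',\,w_i\mathcal Z(o\mid a,s_i'))\}_{i=1}^C$.

**Definition 1 (Particle Belief MDP).** The states of the PB-MDP are the particle beliefs with $W>0$. Action $a$ earns $\sum_iw_iR(s_i,a)/W$. The next state is produced by Update, with the observation generated between steps 2 and 3: choose an index $J$ with probability $w_J/W$, and draw $o\sim\mathcal Z(\cdot\mid a,s_J')$.

The observation comes from the chosen particle's own successor, as in the POWSS algorithm of Lim et al. (2020). Lim et al. (2023) simulate a separate successor for this purpose. Without resampling, the two definitions agree when transitions are deterministic. For stochastic transitions, our proofs use the convention above. A transition costs $O(C)$ model calls in either case.

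Let $\hat V$ and $\hat Q$ be the optimal values of the PB-MDP. Put $F=W\hat V$ and $F_a=W\hat Q(\cdot,a)$, both equal to zero when $W=0$. Given the propagated particles, the observation has density $W'/W$, where $W'$ is the updated total weight. Bellman's equation therefore reads

$$F=\max_aF_a,\qquad F_a(\bar b)=\sum_iw_iR(s_i,a)+\gamma\int\mathbb E\,F(\mathrm{Update}(\bar b,a,o))\,do.\tag{2}$$

The next lemma combines the optimistic bias of sample average approximation (Mak et al., 1999) with the unbiasedness of unnormalized particle measures (Del Moral, 2004).

**Lemma 1 (Particle Optimism).** *If a random particle belief satisfies $\mathbb E\sum_iw_i\delta_{s_i}=b$, then $\mathbb E F(\bar b)\ge V^*(b)$. This holds with or without resampling.*

*Proof.* Let $F^{(k)}$ and $V^{(k)}$ be the $k$-step value iterates started from zero. Extend $V^{(k)}$ to finite measures by positive homogeneity. We show by induction that $\mathbb EF^{(k)}(\bar b)\ge V^{(k)}(\mu)$ whenever $\bar b$ has finite mean measure $\mu$.

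For fixed $a$ and $o$, the updated particle belief has mean measure $\mu_{ao}(ds')=\mathcal Z(o\mid a,s')\mu^a(ds')$. By (2) and the induction hypothesis,

$$\mathbb EF^{(k+1)}\ge\max_a\mathbb EF_a^{(k+1)}\ge\max_a\Big[\int R(s,a)\,\mu(ds)+\gamma\int V^{(k)}(\mu_{ao})\,do\Big]=V^{(k+1)}(\mu).$$

Letting $k\to\infty$ proves the claim. ∎

## 4. Committing to a Particle Plan

### 4.1 Algorithm Definition

We first study a policy $\hat\pi$ that consults its starting belief $b$ only once. It draws $C$ independent particles from $b$, each with weight $1/C$. At each step, it calls an MDP solver $\mathcal A$ on its current particle belief and executes the returned action. It then applies Update with the real observation. If all weights become zero, it plays a fixed action.

### 4.2 Theoretical Analysis

#### 4.2.1 Assumptions

In addition to the setting of Section 2.1, the upper bounds use the following conditions.

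- **(i)** We can sample from $\mathcal T$ and $\mathcal Z$, and evaluate $\mathcal Z$.
- **(ii)** We can draw independent samples from the exact belief at the current real history.
- **(iii)** At each $\bar b$, the solver returns an action with $\mathbb E[\hat V(\bar b)-\hat Q(\bar b,a)]\le\epsilon_{\mathcal A}$.

Sparse sampling meets (iii), for any $\epsilon_{\mathcal A}>0$, with a number of simulated transitions that depends only on $|A|$, $\gamma$ and $\epsilon_{\mathcal A}$ (Kearns et al., 2002).

The results with resampling, and only those, use one more condition.

- **(iv)** The state is $s=(\theta,x)$, and transitions leave $\theta$ unchanged. There are a number $n$, a probability density $\bar{\mathcal Z}$ and a probability kernel $\bar{\mathcal T}$ such that, for all $\theta,x,a,o,a'$,
$$\mathcal Z(o\mid a,\theta,x)\,\mathcal T(dx'\mid\theta,x,a')\le n\,\bar{\mathcal Z}(o\mid a,\theta)\,\bar{\mathcal T}(dx'\mid\theta,a,o,a').$$

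If $x$ takes $n$ values, (iv) holds by averaging the left side over $x$. It also holds for some finite $n$ when $x'$ and $o$ are bounded functions plus fixed nondegenerate Gaussian noise. There is no restriction on $\theta$, which may be a map or a whole unknown model. The planner need not know the decomposition.

Under (iv), let $\Lambda_t$ be the density of the posterior of $\theta$ with respect to its prior, evaluated at the true $\theta$. Let $\iota^\theta(b,a)$ be the mutual information between $\theta$ and the next observation. The chain rule gives

$$\mathbb E\log\Lambda_t=I(\theta;h_t)=\mathbb E\sum_{j<t}\iota^\theta(b_j,a_j).$$

#### 4.2.2 Comparing Simulated and Real Costs

It is convenient to use the cost $c=1-R$. Optimism says that the plan has low simulated cost, so it remains to show that the simulation does not *underestimate* the real cost. Averages of nonnegative variables have light lower tails even when their upper tails are heavy. This is why no bound on the weights is needed.

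Collect all private randomness of $\hat\pi$ in a seed $\omega$, independent of the environment. For each history, the particles are a function of $(h_t,\omega)$. If $h_t$ is held fixed and $\omega$ is random, they have the law of the particle filter run on $h_t$. We write $\mathbb E_\omega$ for this expectation, and $\mathbb E$ for expectation when $\hat\pi$ runs in the real POMDP. For histories with $0<p(h_t)<\infty$, define

$$\hat c_t(h_t,a_t,\omega)=\frac1{p(h_t)}\sum_iw_{t,i}\,c(s_{t,i},a_t).$$

**Lemma 2 (Change of Measure).**

*(a) $\sum_{t\ge0}\gamma^t\,\mathbb E\,\hat c_t\le H-V^*(b)+H\epsilon_{\mathcal A}$.*

*(b) For measurable $f\ge0$, we have $\mathbb Ef(h_t,a_t,\omega)\le|A|^{t+1}\sup_{h,a}\mathbb E_\omega f(h,a,\omega)$, where the supremum is over histories of length $t$ with $0<p(h)<\infty$.*

*Proof.* Fix $\omega$. The actions are then the same functions of past observations in the PB-MDP and in the POMDP. In the PB-MDP, $o_{1:t}$ has density $\prod_jW_j/W_{j-1}=W_t$. In the POMDP, it has density $p(h_t)$. The expected PB-MDP cost at time $t$ is thus

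$$\mathbb E_\omega\int\sum_iw_{t,i}\,c(s_{t,i},a_t)\,do_{1:t}\ \ge\ \mathbb E\,\hat c_t.$$

By (iii), and by (1) applied to the PB-MDP, the discounted sum of the left side is at most $H-\mathbb E\hat V(\bar b_0)+H\epsilon_{\mathcal A}$. Lemma 1 now gives (a).

For (b), write

$$\mathbb Ef=\sum_{a_{0:t}}\int p(h_t)\,\mathbb E_\omega\big[\mathbf 1\{\hat\pi\text{ selects }a_{0:t}\text{ on }o_{1:t}\}\,f\big]\,do_{1:t}.$$

Drop the indicator, and use $\int p(h_t)\,do_{1:t}=1$ for each fixed action sequence. ∎

**Lemma 3 (Large Weights Require Information).** *For every policy and every $M>e$,*

$$\mathbb P(L_t>M)\le\frac{\mathbb E\log L_t}{\log M-1}.$$

*The same holds for $\Lambda_t$.*

*Proof.* The function $\log z+1/z-1$ is nonnegative on $(0,\infty)$, and exceeds $\log M-1$ when $z>M$. Given the history, $L_t$ is a density ratio evaluated under its numerator law, so $\mathbb E[1/L_t]\le1$. Substitute $z=L_t$ and take expectations. The argument for $\Lambda_t$ is identical. ∎

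#### 4.2.3 A Particle Plan Is Near-Optimal or Informative

**Theorem 1 (Near-Optimal or Informative).** *Assume (i)–(iii). For every belief $b$, every $C$ and every $M>e$, the policy $\hat\pi$ without resampling satisfies*

$$V^*(b)-V^{\hat\pi}(b)\le\sum_{t\ge0}\gamma^t\,\mathbb P(L_t>M)+H(\epsilon+\epsilon_{\mathcal A}),\qquad\epsilon=\sqrt{\frac{2MH\log|A|}{C}}.\tag{3}$$

*With resampling and condition (iv), the same inequality holds with $\Lambda_t$ in place of $L_t$ and with*

$$\epsilon=3\left(\frac{nMH^2\log(2|A|)}{2C}\right)^{1/3}.\tag{4}$$

The probabilities in (3) refer to the policy that is actually executed. Informative actions that the plan does not take play no role.

*Proof.* We prove (3) here and the resampling case in Appendix A. For $\kappa>0$, let $\chi(z)=(1-e^{-\kappa z})/\kappa$. For $z\ge0$,

$$z(1-\kappa z/2)_+\le\chi(z)\le z.\tag{5}$$

Fix $(h_t,a_t)$. Then $\hat c_t$ is the mean of $C$ independent copies of $L_t\,c(s_t,a_t)$ under the prior path law. Let $\psi(h_t,a_t)$ be the expectation of $\chi(L_t\,c(s_t,a_t))$ under that law. Independence gives

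$$\mathbb E_\omega e^{-\kappa C\hat c_t}=(1-\kappa\psi)^C\le e^{-\kappa C\psi}.$$

By Jensen's inequality and Lemma 2(b),

$$\kappa C\,\mathbb E[\psi-\hat c_t]\le\log\mathbb E\,e^{\kappa C(\psi-\hat c_t)}\le(t+1)\log|A|.$$

Multiplication by $L_t$ turns the prior path law into the posterior path law. Hence (5) gives

$$\psi\ge\mathbb E\big[c(s_t,a_t)(1-\kappa L_t/2)_+\mid h_t,a_t\big].$$

Since $c\,(1-\kappa L_t/2)_+\ge c-\mathbf 1\{L_t>M\}-\kappa M/2$, we obtain

$$\mathbb E\,c(s_t,a_t)\le\mathbb E\,\hat c_t+\mathbb P(L_t>M)+\frac{\kappa M}2+\frac{(t+1)\log|A|}{\kappa C}.$$

Multiply by $\gamma^t$ and sum. The left side becomes $H-V^{\hat\pi}(b)$, and Lemma 2(a) bounds the first term on the right. Because $\sum_t(t+1)\gamma^t=H^2$, the last two terms sum to

$$H\Big[\frac{\kappa M}2+\frac{H\log|A|}{\kappa C}\Big].$$

Minimizing over $\kappa$ gives $H\epsilon$. ∎

## 5. Closed-Loop Regret Guarantees

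### 5.1 Refreshing at the Discount Rate

Theorem 1 suggests following a plan for about one effective horizon and then drawing new particles. We call this algorithm *Refresh*. At each step $t$, it does the following.

1. If $t=0$, or otherwise with probability $1-\gamma$, replace $\bar b$ by $C$ independent draws from $b_t$, each with weight $1/C$.
2. Execute $a_t=\mathcal A(\bar b)$, or a fixed action if $W=0$, and receive $o_{t+1}$.
3. Set $\bar b\leftarrow\mathrm{Update}(\bar b,a_t,o_{t+1})$.

**Theorem 2 (Particle Planning Regret).** *Assume (i)–(iii). For all $C$, $T$ and $M>e$, Refresh without resampling satisfies*

$$\mathrm{Reg}_T\le\frac{\gamma H}{\log M-1}\,I_T+(\epsilon+\epsilon_{\mathcal A})(T+H)+H,$$

*with $\epsilon$ as in (3). With resampling and condition (iv), the same bound holds with $I(\theta;h_T)$ in place of $I_T$ and $\epsilon$ as in (4).*

*Proof.* Let $\alpha_0=1$ and $\alpha_u=1-\gamma$ for $u\ge1$. Let $\mathbb E_u$ refer to the process that runs Refresh before time $u$, redraws at time $u$, and never redraws again. The last redraw up to time $t$ occurs at $u$ with probability $\alpha_u\gamma^{t-u}$. The coins are independent of all other sources of randomness, so for every $f\ge0$,

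$$\mathbb E\sum_{t<T}f(b_t,a_t)=\sum_{u<T}\alpha_u\sum_{t=u}^{T-1}\gamma^{t-u}\,\mathbb E_uf(b_t,a_t).\tag{6}$$

Take $f=\Delta$. By (1) and Theorem 1 applied at $b_u$, the inner sum is at most

$$\sum_{k\ge0}\gamma^k\,\mathbb P_u(L_{u,k}>M)+H(\epsilon+\epsilon_{\mathcal A}),$$

where $L_{u,k}=\prod_{j=u+1}^{u+k}\ell_j(s_j)$. For $k\le T-u$, Lemma 3 bounds the probability by $\sum_{t=u}^{u+k-1}\mathbb E_u\iota(b_t,a_t)/(\log M-1)$. For larger $k$, bound it by one. After exchanging sums, the inner sum of (6) is at most

$$\frac{\gamma H}{\log M-1}\sum_{t=u}^{T-1}\gamma^{t-u}\,\mathbb E_u\iota(b_t,a_t)+H\gamma^{T-u+1}+H(\epsilon+\epsilon_{\mathcal A}).$$

Multiply by $\alpha_u$ and sum over $u<T$. By (6) with $f=\iota$, the first term gives $\gamma HI_T/(\log M-1)$. For the other two, use

$$\sum_{u<T}\alpha_u\gamma^{T-1-u}=1,\qquad\sum_{u<T}\alpha_u\le1+T/H.$$

With resampling, repeat the argument with $\Lambda$ and $\iota^\theta$. ∎

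Without resampling and with sparse sampling as the solver, the number of model calls per decision can be chosen using only $|A|$, $\gamma$ and the target accuracy. The size of the problem enters solely through $I_T$.

The resampling statement covers problems in which hidden noise keeps producing information. For example, suppose that a robot moves randomly among $n$ poses in a map described by $d$ unknown bits. Then $O(nH^2\log|A|/\epsilon^3)$ particles give regret $\epsilon$ per step, plus a total of $O(Hd)$.

When mistakes can be recovered from, we also obtain a guarantee from the initial belief.

**Corollary 1 (Time to Reach a Goal).** *Let $R$ be the indicator of an absorbing goal set, and suppose that the agent always knows whether it is in that set. Suppose that from every reachable belief, some policy reaches the goal in at most $B\ge1$ expected steps. Run Refresh without resampling, with an exact solver, $H=4B$ and $C\ge128MB\log|A|$, where $M>e$. Then the time $\tau$ to reach the goal satisfies*

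$$\mathbb E\tau\le4B+\frac{8B\,I_\infty}{\log M-1}.$$

The proof is in Appendix B. For deterministic transitions and $N\ge2$ possible initial states, $O(B\log|A|)$ particles thus reach the goal in $O(B\log N)$ expected steps.

### 5.2 Replanning at Every Step

Online solvers usually draw new particles at every step and execute only the first action of each plan. We now analyze this practice for the PB-MDP without resampling.

At each step, draw independent $s_i\sim b_t$ and $u_i\sim\mathrm{Unif}(0,1]$, and set $w_i=g(u_i)/C$. We compare two choices of $g$, both with mean one:

$$\text{equal weights: }g(u)=1,\qquad\text{harmonic weights: }g(u)=\frac{\mathbf 1\{u>1/M\}}{u\log M}.$$

Write $g_{\max}=\sup g$, which is $1$ or $M/\log M$, respectively. We call the sensors *noiseless* if $O$ is countable and $o$ is a function of $(a,s')$.

**Theorem 3 (Regret of Stepwise Replanning).** *Assume (i)–(iii), let $M>e$, and put $\epsilon=2H\sqrt{g_{\max}\log|A|/C}$. Then*

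$$\mathrm{Reg}_T\le\gamma H\,\Psi_T+(\epsilon+\epsilon_{\mathcal A})T+H,$$

*where*

$$\Psi_T=\begin{cases}\sqrt{2TI_T}&\text{for equal weights},\\ \big(I_T+\sqrt{2TI_T}\big)/\log M&\text{for harmonic weights},\\ I_T/\log M&\text{for harmonic weights and noiseless sensors}.\end{cases}$$

The proof, in Appendix C, compares the reweighted particles that the planner expects to hold next with the fresh particles that it will really receive.

Harmonic weights make these two sets nearly equal in law. Multiplying the weight $1/u$ by a likelihood ratio $\ell(s)$ amounts to replacing $u$ by $u/\ell(s)$. This change of variables turns samples from the predicted belief into samples from the posterior, except near the two ends of the range of $u$. The same rescaling underlies the Poisson functional representation of Li and El Gamal (2018).

## 6. Lower Bounds

### 6.1 Optimality Among All Sample-based Planners

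A *sample-based planner with budget $C$* knows $(S,A,O,\mathcal T,\mathcal Z,R,\gamma)$, but not $b_0$. At each step, it sees the real observation and $C$ independent samples from $b_t$. It may remember everything and use unlimited computation. All planners in Section 5 belong to this class.

**Theorem 4 (Minimax Lower Bound).** *For every $\gamma,\eta\in(0,1)$, there are a finite action set $A$ and positive integers $D,k,C_0$ with the following property. Let $C\ge C_0$, let $1\le m\le C^{1/k}$ be an integer, and put $T=mD$. There are a finite model with deterministic transitions and noiseless sensors, and a family of initial beliefs, such that:*

*(a) every policy has $I_T=m\log K$ on every member of the family, where $C\le K\le C^{1+\eta}$;*

*(b) for every sample-based planner with budget $C$, some member of the family gives*

$$\mathrm{Reg}_T\ge(1-\eta)\,\frac{\gamma H\,I_T}{\log C}.$$

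The proof is in Appendix D. In each of $m$ rounds, the agent chooses among many sensors, only one of which is useful. The useful sensor cannot be recognized unless $k+1$ samples share a reading. This adapts the moment-matching method from distribution testing (Raskhodnikova et al., 2009).

On these instances, Theorem 2 with $M=C^{1-\eta}$ and an exact solver gives

$$\mathrm{Reg}_T\le\frac{1+o(1)}{1-\eta}\cdot\frac{\gamma HI_T}{\log C}\qquad\text{as }m,C\to\infty.$$

Theorem 3 gives the same bound for harmonic weights. Since $\eta$ is arbitrary, the coefficient $\gamma H/\log C$ is asymptotically optimal for every discount factor.

The case $m=1$ shows why the general guarantee must be cumulative. There $d_\infty^{\max}=K\le C^{1+\eta}$, and the proof shows that every planner loses at least $(1-\eta)\gamma H$ on the first decision for some initial belief. Near-optimality from $b_0$ is therefore impossible with substantially fewer than $d_\infty^{\max}$ samples.

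### 6.2 The Cost of Equal Weights

**Theorem 5 (Equal Weights Need Not Benefit from More Particles).** *Let $\gamma=1/2$, $T\ge1$ and $\delta\in(0,1]$. For every sufficiently large $C$, there is a POMDP with three actions on which exact stepwise replanning with equal weights has*

$$I_T\le2\delta^2T\qquad\text{and}\qquad\mathrm{Reg}_T\ge\delta T/300.$$

The order $\sqrt{TI_T}$ in Theorem 3 is thus attained for arbitrarily large $C$. In the example, given in Appendix E, the planner repeatedly pays to observe irrelevant noise, because the noise would break ties among its particles. Every policy in that example has $I_T\le\delta^2T+\log C$. Hence, as $C\to\infty$ with $M=\sqrt C$, Refresh and harmonic replanning both have regret bounded independently of $T$.

## 7. Conclusion

A particle planner can act well in closed loop with far too few particles to approximate its POMDP. Its errors are optimistic, and each costly error reveals information. The resulting price is asymptotically $\gamma/((1-\gamma)\log C)$ per nat, and no sample-based planner pays less in the worst case. The analysis also identifies two simple ways to obtain the factor $1/\log C$: keep the particles for about one effective horizon, or give them harmonic initial weights.

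The results have limits. They reduce planning to inference along the real history, and they do not make that inference easy. The cost of a general MDP solver remains exponential in the horizon. The bounds become vacuous when the counted information keeps arriving at a rate of order $(1-\gamma)\log C$, as Theorem 4 shows they must. It would be useful to find structural conditions under which only decision-relevant information is counted, and to test harmonic weights in existing solvers.

## Appendix A. Proof of Theorem 1 (Continued) - Planning with Resampling

Let $\kappa>0$ and $\Gamma\ge1$, put $\lambda=\kappa/\Gamma$, and keep the function $\chi$ from (5). Write $\mathcal T_af(s)=\int f(s')\,\mathcal T(ds'\mid s,a)$.

**A Laplace transform bound.** Fix $(h_t,a_t)$ and set $\ell_0=1$. Define, backward in $j$,

$$G_t=\ell_t\,c(\cdot,a_t),\quad G_j=\ell_j\,\mathcal T_{a_j}\chi(G_{j+1}),\qquad\beta_t=\ell_t,\quad\beta_j=\ell_j\,\mathcal T_{a_j}\beta_{j+1}.$$

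By (5), $0\le G_j\le\beta_j$. Put $\psi=\int\chi(G_0)\,db$, so that $0\le\psi\le\int\beta_0\,db=1$.

Let $\rho_j=W_j/p(h_j)$ and $\rho_{-1}=1$. The resampling rule gives $w_{j,i}/p(h_j)=\rho_{j-1}\ell_j(s_{j,i})/C$. Define

$$Y_j=\frac{\rho_{j-1}}C\sum_iG_j(s_{j,i}),\qquad E_j=\{\rho_i\le\Gamma\text{ for all }i<j\}.$$

Then $Y_t=\hat c_t$.

For $j\ge1$, condition on the particle system through time $j-1$, which determines $E_j$. Suppose that $E_j$ holds and $\rho_{j-1}>0$. The new particles are independent with common law

$$\nu=\sum_i\frac{w_{j-1,i}}{W_{j-1}}\,\mathcal T(\cdot\mid s_{j-1,i},a_{j-1}).$$

Let $v=\lambda\rho_{j-1}\le\kappa$. The ratio $(1-e^{-vz})/v$ is nonincreasing in $v$, so $e^{-vz}\le1-v\chi(z)$. The conditional expectation of $e^{-\lambda CY_j}$ is therefore

$$\Big(\int e^{-vG_j}\,d\nu\Big)^C\le\exp\Big(-Cv\int\chi(G_j)\,d\nu\Big)=e^{-\lambda CY_{j-1}}.$$

If $\rho_{j-1}=0$, then $Y_j=Y_{j-1}=0$ and the same bound holds. At $j=0$, the calculation with $\nu=b$ and $v=\lambda$ gives $\mathbb E_\omega e^{-\lambda CY_0}\le e^{-\lambda C\psi}$. Iterating,

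$$\mathbb E_\omega\big[\mathbf 1_{E_t}\,e^{\lambda C(\psi-\hat c_t)}\big]\le1.$$

**Passing to the real process.** Lemma 2(b) gives

$$\mathbb E\exp\big(\lambda C(\psi-\hat c_t)\mathbf 1_{E_t}\big)\le|A|^{t+1}+1\le(2|A|)^{t+1}.$$

Given $\omega$, the sequence $\rho_j$ is a nonnegative supermartingale in the real process, because $\int W_{j+1}\,do_{j+1}=W_j$. It starts at one, so the maximal inequality gives $\mathbb P(E_t^c)\le1/\Gamma$. Applying Jensen's inequality to the last display, and using $\psi-\hat c_t\le1$ on $E_t^c$, we get

$$\mathbb E[\psi-\hat c_t]\le\frac1\Gamma+\frac{\Gamma(t+1)\log(2|A|)}{\kappa C}.\tag{7}$$

**The truncation error.** By (5), $\chi(G_j)\ge G_j(1-\kappa\beta_j/2)_+$. Unroll the recursion for $G_j$. The factors $\ell_j$ turn the prior path law into the posterior path law, so

$$\psi\ge\mathbb E\Big[c(s_t,a_t)\prod_{j=0}^t\big(1-\kappa\beta_j(s_j)/2\big)_+\ \Big|\ h_t,a_t\Big].$$

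It follows that

$$\mathbb E\psi\ge\mathbb E\,c(s_t,a_t)-\mathbb P(\Lambda_t>M)-\frac\kappa2\sum_{j=0}^t\mathbb E\big[\beta_j(s_j)\mathbf 1\{\Lambda_t\le M\}\big].\tag{8}$$

We claim that each expectation in the sum is at most $nM$. For $1\le j\le t$, condition (iv) gives

$$\beta_j(\theta,x)=\frac{p(h_{j-1})\,p(o_{j:t}\mid s_j=(\theta,x))}{p(h_t)}\le\frac{n\,p(h_{j-1})\,\bar p_j(o_{j:t}\mid\theta)}{p(h_t)}.$$

Here the dependence on actions is suppressed. The function $\bar p_j$ is the density of $o_{j:t}$ when $o_j$ is drawn from $\bar{\mathcal Z}$, $x_{j+1}$ is drawn from $\bar{\mathcal T}$, and the true model is used afterward.

Given $\omega$, the real law of $(\theta,o_{1:t})$ is $\Lambda_t\,p(h_t)\,b(d\theta)\,do_{1:t}$. Hence

$$\mathbb E\big[\beta_j(s_j)\mathbf 1\{\Lambda_t\le M\}\mid\omega\big]\le nM\iint p(h_{j-1})\,\bar p_j(o_{j:t}\mid\theta)\,do_{1:t}\,b(d\theta)=nM.$$

The integral equals one because each action depends only on observations that precede it. If $t\ge1$, then $\beta_0=\mathcal T_{a_0}\beta_1$ obeys the same pointwise bound as $\beta_1$. If $t=0$, then $\beta_0=1\le nM$. This proves the claim.

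**Combining the bounds.** Combine (7) and (8), multiply by $\gamma^t$, sum over $t$, and apply Lemma 2(a). This gives (3) with $\Lambda_t$ in place of $L_t$ and with

$$\epsilon=\frac{\kappa nMH}2+\frac1\Gamma+\frac{\Gamma H\log(2|A|)}{\kappa C}.$$

The product of these three terms is $nMH^2\log(2|A|)/(2C)$. If the product is at most one, choose $\kappa$ and $\Gamma\ge1$ to make the terms equal, which gives (4). Otherwise the claimed bound exceeds $H$ and is trivial. ∎

## Appendix B. Proof of Corollary 1 - Time to Reach a Goal

Call the interval between consecutive redraws a *phase*. A phase lasts more than $j$ steps with probability $\gamma^j$. Expected sums over a phase therefore equal discounted sums under $\hat\pi$.

Consider a phase that starts outside the goal, at belief $b$. Its expected number of steps outside the goal is $H-V^{\hat\pi}(b)$. We have $H-V^*(b)\le B$, and the choice of $C$ gives $H\epsilon\le B$. By Theorem 1 and Lemma 3,

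$$H-V^{\hat\pi}(b)\le2B+\frac{4B}{\log M-1}\,\mathbb E[\text{sum of }\iota\text{ over the phase}].$$

Among the first $k$ phases, let $\tau_k$ count the steps outside the goal, and let $N_k$ count the phases that start outside it. Every such phase except the first begins with a redraw immediately after a step counted by $\tau_k$. Thus $\mathbb EN_k\le1+\mathbb E\tau_k/H$. Summing over phases gives

$$\mathbb E\tau_k\le2B+\frac12\mathbb E\tau_k+\frac{4BI_\infty}{\log M-1}.$$

Since $\mathbb E\tau_k\le kH<\infty$, we may rearrange and let $k\to\infty$. ∎

## Appendix C. Proof of Theorem 3 - Regret of Stepwise Replanning

**A one-sided Lipschitz bound.** For particle beliefs $\bar b=\{(s_i,w_i)\}$ and $\tilde b=\{(\tilde s_i,\tilde w_i)\}$, let

$$d_i=w_i-\mathbf 1\{s_i=\tilde s_i\}\min(w_i,\tilde w_i),\qquad d(\bar b,\tilde b)=\sum_id_i.$$

We claim that

$$F_a(\bar b)-F_a(\tilde b)\le H\,d(\bar b,\tilde b),\qquad F(\bar b)-F(\tilde b)\le H\,d(\bar b,\tilde b).\tag{9}$$

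Use induction on value iteration in (2). The reward terms differ by at most $d$. Couple the transitions so that $s_i=\tilde s_i$ implies $s_i'=\tilde s_i'$. The updated beliefs then have discrepancy at most $\sum_id_i\mathcal Z(o\mid a,s_i')$, whose integral over $o$ is $d$. The total difference is at most $d+\gamma Hd=Hd$. Maximizing over $a$ and passing to the limit proves (9).

**Concentration.** For a fresh weighted sample $\bar b$ from $b$, define

$$U(b)=\mathbb EF(\bar b),\qquad U_a(b)=\mathbb EF_a(\bar b).$$

Since $\mathbb EW=1$, Lemma 1 gives $V^*\le U\le H$. We may assume $g_{\max}\log|A|\le C$, because otherwise $\epsilon>H$ and the theorem is trivial.

Let $\xi_i=(s_i,u_i)$. Let $F_a^{-i}$ be the value of $F_a$ when particle $i$ is replaced by a fixed state with weight zero. By (9),

$$Y_i=\mathbb E[F_a-F_a^{-i}\mid\xi_{1:i}]\in[0,Hw_i].$$

Since $F_a^{-i}$ does not depend on $\xi_i$, the Doob martingale of $F_a$ has increments $Y_i-\mathbb E[Y_i\mid\xi_{1:i-1}]$. Moreover, $\mathbb E[Y_i^2\mid\xi_{1:i-1}]\le H^2g_{\max}/C^2$. The inequality $e^z\le1+z+z^2$ for $z\le1$ now gives

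$$\mathbb E\,e^{\lambda(F_a-U_a)}\le\exp(\lambda^2H^2g_{\max}/C)\qquad\text{for }0<\lambda\le C/(Hg_{\max}).$$

The choice $\lambda=H^{-1}\sqrt{C\log|A|/g_{\max}}$ lies in this range, and yields

$$\mathbb E\max_a(F_a-U_a)\le\frac{\log|A|}\lambda+\frac{\lambda H^2g_{\max}}C=\epsilon.$$

Let $\hat a$ be the selected action, chosen arbitrarily if $W=0$. Condition (iii) and $\mathbb EW=1$ give $\mathbb EF\le\mathbb EF_{\hat a}+\epsilon_{\mathcal A}$. Therefore

$$U(b)\le\mathbb E\,U_{\hat a}(b)+\epsilon+\epsilon_{\mathcal A}.\tag{10}$$

**Coupling reweighted and fresh particles.** Fix $a$ and $o$, and write $b'=bao$ and $\ell=db'/db^a$. Let $\bar b_o$ consist of $C$ independent pairs $(s,\ell(s)g(u)/C)$, with $(s,u)\sim b^a\otimes\mathrm{Unif}(0,1]$. Observations with $p(o\mid b,a)=0$ contribute nothing to (2). By homogeneity of $F$ in the weights,

$$U_a(b)=R(b,a)+\gamma\,\mathbb E_o\,\mathbb EF(\bar b_o),$$

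where $R(b,a)$ is the expected reward and $o\sim p(\cdot\mid b,a)$.

The map $(s,u)\mapsto(s,u/\ell(s))$ sends the measure $b^a(ds)\,du$ on $\{0<u\le\min(1,\ell)\}$ to the measure $b'(ds)\,du'$ on $\{0<u'\le\min(1,1/\ell)\}$. Independently for each particle, couple $\bar b_o$ to a fresh sample $\tilde b$ from $b'$ by this map, and couple the remaining mass arbitrarily. Then

$$\mathbb E\,d(\bar b_o,\tilde b)\le1-\int b^a(ds)\int_0^{\min(1,\ell)}\min\{\ell g(u),\,g(u/\ell)\}\,du.$$

Let $\delta(b,a)$ be the average of the right side over $o$. By (9),

$$U_a(b)\le R(b,a)+\gamma\,\mathbb E_oU(bao)+\gamma H\,\delta(b,a).\tag{11}$$

For equal weights, the double integral is

$$\int\min(1,\ell)^2\,db^a\ge1-2\,\mathrm{TV}(b',b^a).$$

Pinsker's and Jensen's inequalities give $\delta\le\sqrt{2\iota}$.

For harmonic weights, both terms in the minimum equal $\ell/(u\log M)$ whenever $\max(1,\ell)/M<u\le\min(1,\ell)$. The double integral is therefore

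$$\int\Big(1-\frac{|\log\ell|}{\log M}\Big)_+db',$$

which gives $\delta\le\mathbb E_o\int|\log\ell|\,db'/\log M$. The negative part of $\log\ell$ satisfies

$$\int(\log\ell)_-\,db'\le\int(1/\ell-1)_+\,db'\le\mathrm{TV}(b',b^a).$$

Hence $\delta\le(\iota+\sqrt{2\iota})/\log M$. For noiseless sensors, $\ell\ge1$ holds $b'$-almost surely, so $\delta\le\iota/\log M$.

In all three cases, the Cauchy–Schwarz inequality gives $\mathbb E\sum_{t<T}\delta(b_t,a_t)\le\Psi_T$.

**Summing over time.** Let $\phi=U-V^*\in[0,H]$. Equations (10) and (11) imply

$$\mathbb E\,\Delta(b_t,a_t)\le\gamma\,\mathbb E\phi(b_{t+1})-\mathbb E\phi(b_t)+\gamma H\,\mathbb E\,\delta(b_t,a_t)+\epsilon+\epsilon_{\mathcal A}.$$

Over $t<T$, the terms involving $\phi$ sum to at most $H$. ∎

## Appendix D. Proof of Theorem 4 - Minimax Lower Bound

**Parameters.** Let $\zeta=\eta/9$ and $k=\lceil1/\zeta\rceil$. Choose $D\ge2$ with $\gamma^{D-1}\le\zeta$. Choose a prime $q\ge k$ so large that

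$$q^{-k}\le\zeta,\qquad q^{2k}/\lceil\zeta q\rceil!\le\zeta.$$

Let $A$ be the set of $q^k$ polynomials over $\mathbb F_q$ of degree less than $k$. Put

$$K=\Big\lceil\big(|A|(CT)^{k+1}/\zeta\big)^{1/k}\Big\rceil.$$

Since $T\le DC^{1/k}$, we have $\log K\le(1+1/k)^2\log C+O(1)$. Thus, for all sufficiently large $C$,

$$\log C\le\log K\le(1+4\zeta)\log C.\tag{12}$$

**The model.** There are $m$ rounds of $D$ steps, after which all rewards are zero. For each round $r$ and each $a\in A$, the state contains a static triple

$$(z_{r,a},x_{r,a},y_{r,a})\in\{1,\dots,K\}\times\mathbb F_q\times\mathbb F_q.$$

It also contains a clock and the sensor selected in the current round.

At the first step of round $r$, action $a$ selects sensor $a$, earns zero, and reveals $z_{r,a}$. At each remaining step of the round, action $f\in A$ earns $\mathbf 1\{f(x_{r,a})=y_{r,a}\}$ and produces a constant observation.

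An initial belief is specified by tables $\Phi_{r,a}:\{1,\dots,K\}\times\mathbb F_q\to\mathbb F_q$. All the variables $z$ and $x$ are independent and uniform, and $y_{r,a}=\Phi_{r,a}(z_{r,a},x_{r,a})$. Each round reveals exactly $\log K$ nats. Together with (12), this proves (a).

The best success probability after selecting sensor $a$ is

$$v_{r,a}=\frac1K\sum_z\max_{f\in A}\frac{\#\{x:f(x)=\Phi_{r,a}(z,x)\}}q.$$

The rounds are independent, and actions in one round do not affect later rounds. The gap $\Delta$ of selecting $a$ is therefore

$$\gamma H(1-\gamma^{D-1})\big(\max_{a'}v_{r,a'}-v_{r,a}\big).\tag{13}$$

**A random initial belief.** Independently for each round, choose a sensor $a_r^*$ uniformly. Let the rows $\Phi_{r,a_r^*}(z,\cdot)$ be independent uniform elements of $A$. Let all entries of the other tables be independent and uniform. Then $v_{r,a_r^*}=1$.

A uniformly random row agrees with some element of $A$ in at least $j=\lceil\zeta q\rceil$ places with probability at most

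$$q^k\binom qj q^{-j}\le q^k/j!.$$

Each $v_{r,a}$ is at most $\zeta$ plus the fraction of such rows in its table. Summing these fractions over $a\ne a_r^*$ gives

$$\mathbb E\max_{a\ne a_r^*}v_{r,a}\le\zeta+q^{2k}/j!\le2\zeta.\tag{14}$$

**The useful sensor is hidden.** When it selects a sensor in round $r$, the planner has received at most $CT$ samples. No round-$r$ coordinate of the real state has been observed yet. Given the tables, the round-$r$ coordinates of the samples are therefore independent draws from their prior, and we may generate them in advance. Everything else that the planner has seen can be generated from these coordinates and from randomness independent of round $r$.

Let $E$ be the event that, among these coordinates, no sensor has the same value of $z$ in more than $k$ samples. A union bound gives

$$\mathbb P(E^c)\le|A|\binom{CT}{k+1}K^{-k}\le\zeta.$$

The sampled pairs $(z,x)$ are independent of $a_r^*$ and the tables. By interpolation, a uniform polynomial of degree less than $k$ has independent uniform values at any $k$ distinct points. On $E$, the distinct table entries revealed by the samples are thus independent and uniform, whatever $a_r^*$ may be.

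Conditionally on $E$, the selected sensor $\hat a_r$ is consequently independent of $a_r^*$. It follows that

$$\mathbb P(\hat a_r=a_r^*)\le1/|A|+\zeta\le2\zeta.$$

With (14), this gives $\mathbb E\,v_{r,\hat a_r}\le4\zeta$. By (13), the first decision of each round has expected gap at least $(1-5\zeta)\gamma H$. Some fixed choice of tables therefore satisfies

$$\mathrm{Reg}_T\ge(1-5\zeta)\gamma Hm\ge\frac{1-5\zeta}{1+4\zeta}\cdot\frac{\gamma HI_T}{\log C}\ge(1-\eta)\frac{\gamma HI_T}{\log C},$$

where the second inequality uses (12). ∎

## Appendix E. Proof of Theorem 5 - The Cost of Equal Weights

**The model.** The hidden state contains a static label $y\in\{0,1\}$, a static cell $z\in\{1,\dots,C\}$, and a sign. These are independent and uniform.

For a particle belief, let $W_{z,y}$ be the total weight of particles with cell $z$ and label $y$, and define

$$\sigma(\bar b)=\frac1W\sum_z\max(W_{z,0},W_{z,1}).$$

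Let $\bar\sigma\in[1/2,1]$ be its mean for $C$ fresh, equally weighted particles. The agent starts at a hub, where it has three actions.

- *Idle* earns $\bar\sigma/4$, changes nothing and reveals nothing.
- *Probe* earns $\bar\sigma/4-\delta/256$. It redraws the sign uniformly and reports the new sign correctly with probability $(1+\delta)/2$. The agent stays at the hub.
- *Commit* earns zero and reveals $z$. The next action guesses $y$ and earns one if it is correct. All later rewards are zero.

Idling forever has value $v=\bar\sigma/2\ge1/4$. Committing has true value $1/4$, because $z$ says nothing about $y$. Hence idling is optimal, and probing has gap $\delta/256$.

A probe reveals at most $\delta^2$ nats, since KL divergence is bounded by $\chi^2$-divergence. Committing reveals $\log C$ nats.

**The planner's choice.** In a fresh sample, let $f$ be the fraction of cells that contain exactly one particle of each label. Then

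$$\mathbb Ef=\tfrac14(1-1/C)^{C-1}\ge\frac1{4e}>\frac1{16}.$$

Replacing one particle changes $\sigma$ by at most $1/C$ and $f$ by at most $2/C$. By the bounded differences inequality, the event

$$f\ge1/16,\qquad|\sigma-\bar\sigma|\le\delta/1000$$

fails with probability exponentially small in $C$. On this event,

$$\hat Q(\bar b,\text{commit})=\sigma/2\le v+\delta/2000.$$

By (2), the expected value of $\sigma$ after a probe is obtained by multiplying the weights $1/C$ by independent uniform factors $1\pm\delta$, without normalizing. Jensen's inequality shows that no cell's expected contribution decreases. Each cell counted by $f$ gains exactly $\delta/(2C)$. Considering the plan that probes once and then commits, we get

$$\hat Q(\bar b,\text{probe})\ge\frac{\bar\sigma}4-\frac\delta{256}+\frac14\Big(\sigma+\frac{f\delta}2\Big)\ge v+\frac\delta{256}-\frac\delta{4000}>v+\frac\delta{2000}.$$

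Thus committing is not optimal in the PB-MDP, and $\hat V(\bar b)>v$. Idling is not optimal either, because

$$\hat Q(\bar b,\text{idle})=\tfrac12\big(v+\hat V(\bar b)\big)<\hat V(\bar b).$$

The planner therefore probes at all $T$ steps, except with a probability $p_C$ that is exponentially small in $C$. Hence

$$\mathrm{Reg}_T\ge(1-p_C)\,\delta T/256,\qquad I_T\le\delta^2T+p_C\log C.$$

Both claims follow for large $C$. ∎
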